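# CONVEX MINIMUM CONTRAST ESTIMATORS THAT ATTAIN THE INFORMATION BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a non-concave likelihood can be replaced, with no loss of first order efficiency, by a convex criterion based on a U-functional. In every smooth identifiable model with nonsingular information, and for every compact parameter set, there is a fixed convex kernel of finite order whose minimum contrast estimator is efficient throughout that set. Order three suffices, in any dimension, if the polynomials in some embedding of the parameter have unbiased estimators based on one observation, with all moments finite. Under the same hypothesis order two can be arbitrarily inefficient.

For linear regression with known design and error laws, we construct equivariant kernels of order three. They are nearly efficient when the information is finite and the characteristic function of the errors vanishes on no interval. They can be made exactly efficient for bounded designs, under further conditions that admit Cauchy and normal mixture errors.

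*Mathematics subject classification*: primary 62F12; secondary 62J05, 60F99.
*Keywords and phrases*: minimum contrast estimators, convexity, U-statistics, asymptotic efficiency, last passage time.

## 1. Introduction

Consider independent observations $X_1,X_2,\ldots$ in a measurable space $M$ with common law $P_\theta$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^d$. By a *contrast of order $m$* we mean a measurable real function $q(t,x_1,\ldots,x_m)$ that is convex in $t\in\mathbb R^d$ and symmetric in the $x_i$. Its minimum contrast, or $M_m$, estimator $\theta_n$ minimises

$$Q_n(t)=\binom nm^{-1}\sum_{i_1<\cdots<i_m\le n}q(t,X_{i_1},\ldots,X_{i_m}).$$

Familiar cases are (i) regression quantiles, (ii) the $L_1$ median, (iii) the Hodges–Lehmann estimator and (iv) the Oja median. Convexity excludes spurious local minima and permits an asymptotic theory with very little smoothness. This theory is due to Haberman [6] and Niemiro [10] for $m=1$, and to Bose [2] for general $m$.

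Bose and Chatterjee [3], following Stute [11], studied the last passage time

$$\tau_\epsilon=\sup\{n\ge m:|\theta_n-\theta|>\epsilon\}$$

of $M_m$ estimators. One of their motives was to compare the members of a class of estimators and select the best. The limit law of $\epsilon^2\tau_\epsilon$ depends only on the asymptotic covariance of $\theta_n$; see also Hjort and Fenstad [7]. So one has to ask how small this covariance can be made by a convex contrast. If the log-likelihood is concave, its negative is a contrast of order one and the information bound is attained. Mixtures, curved exponential families and heavy tailed errors generally lack this property.

For $m=1$ and losses applied to a regression residual, Feng *et al.* [5] solved the problem. The best convex loss attains the information bound only when the error density is log-concave, and its efficiency at the Cauchy law is about $0.878$. An indication that higher orders behave differently comes from Maritz *et al.* [9]. They examined the median of the values $\beta X_i+(1-\beta)X_j$ and found that extrapolating weights, $\beta>1$, can perform well for Cauchy data.

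In this paper we show that the loss due to convexity can be removed altogether. For a smooth identifiable model and a compact parameter set, every smooth influence function, including the efficient one, is that of a convex contrast of finite order (Theorem 2.1). Under an unbiased estimation condition, order three suffices whatever the dimension (Theorem 2.2). Theorem 2.3 gives equivariant contrasts of order three for linear regression, valid on the whole parameter space, under conditions on the design and error laws. Theorem 2.4 shows that three cannot be replaced by two, and that some restrictions are unavoidable.

The contrast depends on the model, but not on $n$ or on a preliminary estimate. This separates the problem from one-step estimation [12, Section 5.7], where efficiency is classical. Our results concern existence and first order asymptotics. We do not bound the size of the kernels.

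Losses involving several observations were studied by Casalaina-Martin *et al.* [4], who asked which functionals they can identify. Two of their devices appear below: nearby covariates serve as replicates, and the degree of a polynomial bounds the order from below. Lemma 3.3 is a linearised form of the identification argument of Kotlarski [8]. Section 2 contains the statements and Section 3 the proofs.

## 2. Results

Throughout, the model has densities $p_\theta$ and is differentiable in quadratic mean, with score $\dot\ell_\theta$ and positive definite information matrix $I(\theta)$. We write $\mathrm{Id}$ for the identity matrix and $D$ for the Jacobian in the parameter. For an integrable kernel $T$ on $M^m$ put

$$J_\theta T(x)=E_\theta T+\sum_{i=1}^m\{E_\theta[T\mid X_i=x]-E_\theta T\}. \tag{2.1}$$

This function is unchanged if $T$ is symmetrised or given dummy arguments. We may therefore construct contrasts without regard to symmetry, and average over permutations at the end.

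Let $g(t,\cdot)$ be a measurable subgradient of $q$, and let $G_\theta(t)=E_\theta g(t,X_1,\ldots,X_m)$. The contrast is *regular* on an open set $U\subset\Theta$ if the following hold.

(I) $E_\theta|g(t,X_1,\ldots,X_m)|^2$ is bounded on compact subsets of $\{(\theta,t)\in U\times\mathbb R^d\}$.

(II) For each $\theta\in U$, $G_\theta(\theta)=0$, and $G_\theta$ has a symmetric positive definite derivative $H_\theta$ at $\theta$.

The *influence function* of a regular contrast is $\varphi_\theta=-H_\theta^{-1}J_\theta g(\theta,\cdot)$. By Lemma 3.1, $n^{1/2}(\theta_n-\theta)$ is asymptotically normal with covariance $V_\theta=E_\theta\varphi_\theta\varphi_\theta^T\ge I(\theta)^{-1}$. The contrast is *efficient* at $\theta$ if $\varphi_\theta=I(\theta)^{-1}\dot\ell_\theta$. When $d=1$ its *efficiency* is $1/(I(\theta)V_\theta)$.

Let $\mathcal L$ be the class of statistics $S$ on $M$ such that $\int(1+|S|)^r\sup_{\theta\in C}p_\theta<\infty$ for every $r$ and every compact $C\subset\Theta$. Call a measurable function $u(\theta,x)$ *smooth* if it is $C^\infty$ in $\theta$ and if, on each compact set, $u$ and each of its $\theta$-derivatives is bounded by a member of $\mathcal L$. Our conditions on the model are these.

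(III) $P_\theta\ne P_\eta$ whenever $\theta\ne\eta$.

(IV) $p_\theta(x)>0$, and $\dot\ell_\theta(x)=\nabla\log p_\theta(x)$ is smooth.

They hold for smooth identifiable curved exponential families, Student location-scale families, and finite univariate normal mixtures with positive weights and strictly ordered means.

THEOREM 2.1. *Assume* (III) *and* (IV), *and let $K\subset\Theta$ be compact. Let $\varphi(\theta,x)$ be smooth, with $E_\theta\varphi=0$ and $E_\theta\varphi\dot\ell_\theta^T=\mathrm{Id}$. Then there is a contrast $q$ of some finite order $m$ such that*

(i) *$q$ is $C^\infty$ in $t$, with $\nabla^2q\ge\frac12\mathrm{Id}$ everywhere;*

(ii) *$q$ is regular on a neighbourhood of $K$, and its influence function at every $\theta$ in that neighbourhood is $\varphi(\theta,\cdot)$.*

*In particular, some strongly convex contrast is efficient at every point of $K$.*

The order can be controlled under one more condition.

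(V) There is an injective immersion $\mu:\Theta\to\mathbb R^N$ such that every monomial in the coordinates of $\mu(\theta)$ has an unbiased estimator in $\mathcal L$.

THEOREM 2.2. *If* (V) *also holds, then Theorem* 2.1 *holds with $m=3$.*

Here are some models satisfying (V), given (IV).

(a) $X$ is normal with identity covariance and mean $\mu(\theta)$, for any smooth injective immersion $\mu$. Use Hermite polynomials.

(b) $X$ is a vector of independent Poisson counts with such a mean. Use falling factorials.

(c) $X=\theta+e$ in $\mathbb R^d$, with the coordinates of $X$ in $\mathcal L$. Take $\mu(\theta)=\theta$ and solve the triangular system of moment equations.

(d) $X=\theta+e$ in $\mathbb R^d$, and the characteristic function $\hat f$ of $e$ has no zeros. Let $\mu$ consist of the sines and cosines of $\theta_j$ and $\sqrt2\,\theta_j$, and estimate $e^{is^T\theta}$ by $e^{is^TX}/\hat f(s)$.

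We turn to linear regression. Here $X=(z,Y)$ and $Y=\theta^Tz+e$, where $z$ and $e$ are independent with known laws and $\Theta=\mathbb R^d$. The location model is the case $z=1$. A contrast is *equivariant* if it is a function of the covariates $z_i$ and the residuals $r_i=Y_i-t^Tz_i$.

(VI) $\Sigma=Ezz^T$ is finite and positive definite. The error has an absolutely continuous density $f$, and $\psi=-f'/f$ satisfies $i_f=E\psi(e)^2<\infty$. The characteristic function $\hat f$ vanishes on no interval.

(VII) $z$ is bounded, $f$ is positive and twice continuously differentiable, and for some $C$ and $\gamma>1$,

$$f(y)\le C(1+|y|)^{-\gamma},\qquad -C(1+|y|)^{-\gamma}\le\psi'(y)\le C.$$

All Student laws, including the Cauchy, and all finite normal mixtures meet the requirements on $f$. Write $\rho_\tau(y)=y(\tau-1\{y\le0\})$ and $r=(r_1,r_2,r_3)^T$.

THEOREM 2.3. (i) *Assume* (VI). *For every $\delta>0$ there is a contrast of order three, regular on $\mathbb R^d$, with $V_\theta\le(1+\delta)(i_f\Sigma)^{-1}$ for all $\theta$. It is the symmetrisation of a finite sum*

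$$k(z_1,z_2,z_3)\sum_l c_l\,\rho_{\tau_l}(\alpha_l^Tr+b_l), \tag{2.2}$$

*where $k\ge0$ is bounded, $c_l\ge0$, $\tau_l\in[0,1]$, $\alpha_l\in\mathbb R^3$ and $b_l\in\mathbb R$.*

(ii) *Assume* (VI) *and* (VII). *Then there is an equivariant contrast of order three that is regular and efficient on all of $\mathbb R^d$.*

The estimator in (i) solves a linear program. It extends to triples both the construction of [9] and the composite quantile regression of Zou and Yuan [13]. The next theorem marks the limits of these results.

THEOREM 2.4. (i) *Consider the location family with density*

$$f_s(y)\propto(2+\cos y)\exp(-y^2/2s^2),$$

*which satisfies* (III)–(VI). *There is an absolute constant $C$ with the following property for all large $s$. Every contrast of order at most two that is regular on a neighbourhood of $[0,2\pi]$ has efficiency at most $C/s$ at some point of $[0,2\pi]$.*

(ii) *There is a model on four points, with $\Theta=\mathbb R$ and satisfying* (III) *and* (IV), *in which every contrast regular on a neighbourhood of $[-k,k]$ has order at least $2k$, for $k=1,2,\ldots$.*

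(iii) *For every $m$ and $\delta>0$ there is a location family, with a positive $C^\infty$ density and finite information, in which every regular equivariant contrast of order $m$ has efficiency less than $\delta$.*

Thus three is optimal in Theorems 2.2 and 2.3(i). In Theorem 2.1 the order may have to grow with $K$, so compactness cannot be dropped. The condition on $\hat f$ cannot be dropped from Theorem 2.3(i), whatever order is allowed.

Finally we return to the selection problem. The convergence in the next statement is of the kind found in [3, 7, 11]. What is new is that the best limit is attained without concavity of the likelihood.

COROLLARY 2.1. *For a contrast regular near $\theta$, the variable $\epsilon^2\tau_\epsilon$ converges in law under $P_\theta$, as $\epsilon\to0$, to $\sup_{0\le t\le1}|V_\theta^{1/2}W(t)|^2$, where $W$ is standard Brownian motion in $\mathbb R^d$. The efficient contrasts of Theorems* 2.1, 2.2 *and* 2.3(ii) *have the stochastically smallest limit among regular contrasts of all orders.*

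## 3. Proofs

The letter $C$ denotes constants that may change from line to line. The first lemma is a version of standard arguments in [2, 10, 12].

LEMMA 3.1. *Suppose that* (I) *holds, that $G_\eta(\eta)=0$ for all $\eta\in U$, and that $G_\theta$ has derivative $H_\theta$ at $\theta\in U$. Then*

$$H_\theta=-E_\theta\big[J_\theta g(\theta,\cdot)\,\dot\ell_\theta^T\big]. \tag{3.1}$$

*If the contrast is regular, then $E_\theta\varphi_\theta\dot\ell_\theta^T=\mathrm{Id}$, $V_\theta\ge I(\theta)^{-1}$, and*

$$n^{1/2}\sup_{k\ge n}\Big|\theta_k-\theta-\frac1k\sum_{i\le k}\varphi_\theta(X_i)\Big|\to0\quad\text{in probability}. \tag{3.2}$$

PROOF. By monotonicity of subgradients, $\sup_{|t|\le R}|g(t,\cdot)|$ is at most a constant times the maximum of $|g(t_j,\cdot)|$ over $2d$ distant points $t_j$ on the coordinate axes. Hence it is square integrable. Continuity of $G_\theta$ at $\theta$ forces the left and right partial derivatives of $q$ at $\theta$ to agree almost surely. So $g(t,\cdot)\to g(\theta,\cdot)$ almost surely and in $L^2(P_\theta^m)$ as $t\to\theta$.

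Put $a_\eta=\prod_i p_\eta(x_i)^{1/2}$ and $\eta=\theta+\epsilon h$. Then

$$0=G_\eta(\eta)=G_\theta(\eta)+\int g(\eta,\cdot)(a_\eta+a_\theta)(a_\eta-a_\theta).$$

As $\epsilon\to0$, $(a_\eta-a_\theta)/\epsilon$ converges in $L^2$ to $\frac12a_\theta\sum_i\dot\ell_\theta(x_i)^Th$. The remaining factor is bounded in $L^2$ by (I), and converges in measure, hence weakly, to $2g(\theta,\cdot)a_\theta$ on $\{a_\theta>0\}$. This gives (3.1). The next two assertions follow from (3.1) and the Cauchy–Schwarz inequality.

Let $U_k$ be the U-statistic with kernel $g(\theta,\cdot)$. For fixed $h$, the kernel

$$n\{q(\theta+n^{-1/2}h,\cdot)-q(\theta,\cdot)\}-n^{1/2}h^Tg(\theta,\cdot)$$

lies between $0$ and $n^{1/2}h^T\{g(\theta+n^{-1/2}h,\cdot)-g(\theta,\cdot)\}$. Its second moment is therefore $o(n)$, and its mean tends to $\frac12h^TH_\theta h$. U-statistics are reverse martingales, with variance at sample size $n$ at most $m/n$ times that of the kernel. Doob's inequality gives

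$$\sup_{k\ge n}\big|n\{Q_k(\theta+n^{-1/2}h)-Q_k(\theta)\}-n^{1/2}h^TU_k-\tfrac12h^TH_\theta h\big|\to0$$

in probability, and also $n^{1/2}\sup_{k\ge n}|U_k|=O_P(1)$.

A convex function close to a given quadratic on a fine finite net of a ball is uniformly close to it on a smaller ball. So the convergence is uniform over bounded $h$. Comparing minimisers, and using convexity outside the ball, we get $n^{1/2}\sup_{k\ge n}|\theta_k-\theta+H_\theta^{-1}U_k|\to0$ in probability. Finally, $U_k-k^{-1}\sum_{i\le k}J_\theta g(\theta,\cdot)(X_i)$ is a reverse martingale with second moment $O(k^{-2})$. Another use of Doob's inequality proves (3.2). □

We now prepare for Theorems 2.1 and 2.2. Let $K'\subset\Theta$ be a finite union of closed balls containing $K$ in its interior. By (IV), expectations of smooth functions may be differentiated under the integral sign. In particular $E_\theta D\varphi=-\mathrm{Id}$.

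We need a vector statistic $\mu^*$, with coordinates in $\mathcal L$, whose mean $\mu(\theta)$ embeds a neighbourhood of $K'$. Under (V), use the given $\mu$. In that case write $F^*$ for the unbiased estimator of the monomial $F(\mu)$, with $1^*=1$.

Without (V), argue as follows. The mean of a truncation of $\dot\ell_\eta$, at a high enough level, has nonsingular derivative at $\eta$. Finitely many such statistics give an immersion on $K'$. The pairs of distinct points of $K'$ that this immersion identifies form a compact set. By (III), finitely many indicators separate all these pairs. Together these statistics give an immersion that is injective on $K'$, hence an embedding near $K'$.

Choose $B\in\mathcal L$, $B\ge1$, which dominates up to constant factors each of the following: $\mu^*$; the derivatives of $\varphi$ of order at most four on $K'$; and, under (V), every $F^*$. A sufficiently rapidly convergent weighted sum of their envelopes will do. We remove from $M$ the null set where it diverges, and let $q=\frac12|t|^2$ when some argument falls in that set. Define

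$$\|u\|_j=\sup_x\ \sup_{\theta\in K'}\ \max_{|a|\le j}|\partial_\theta^au(\theta,x)|/B(x).$$

Let $\mathcal T_m$ be the linear span of the kernels $S_1\otimes\cdots\otimes S_m=\prod_iS_i(x_i)$ with $|S_i|\le CB$. For $T\in\mathcal T_m$, regard $JT=J_\theta T(x)$ as a smooth function of $(\theta,x)$. Since $E_\theta JT=E_\theta T$ and $\nabla E_\theta T=E_\theta[JT\,\dot\ell_\theta]$, we have $E_\theta\nabla JT=0$. The key lemma says that this is the only constraint.

LEMMA 3.2. *Let $u$ be smooth and real valued, with $\|u\|_4<\infty$ and $E_\theta\nabla u=0$ for all $\theta$. For every $\delta>0$ there are $m$ and $T\in\mathcal T_m$ with $\|u-JT\|_2<\delta$. Under* (V) *one may take $m=3$.*

PROOF. Let $\mathcal N$ be the $\|\cdot\|_2$-closure of $\bigcup_mJ\mathcal T_m$, or of $J\mathcal T_3$ under (V). It is a linear space. Put $\Lambda=(D\mu^TD\mu)^{-1}D\mu^T$ and

$$\Pi v=v+(E_\theta\nabla v)^T\Lambda(\mu^*-\mu).$$

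Then $\|\Pi v\|_2\le C\|v\|_3$ and $\Pi u=u$.

By the Arzelà–Ascoli theorem, the functions $u(\cdot,x)/B(x)$, $x\in M$, form a totally bounded subset of $C^3(K')$. Partition $M$ into finitely many measurable sets $A_l$ on each of which these functions are nearly the same. This approximates $u$ in $\|\cdot\|_3$ by a finite sum $\sum_lc_l(\theta)B(x)1_{A_l}(x)$ with $c_l\in C^\infty$. It is thus enough to prove that $\Pi(cS)\in\mathcal N$ whenever $c=c(\theta)$ is $C^\infty$ and $|S|\le B$.

Write $\bar S=E_\theta S$. For a $C^\infty$ function $F$ on $\mathbb R^N$ set

$$u_F=F(\mu)S+\bar S\,\nabla F(\mu)^T(\mu^*-\mu).$$

Compose $c\circ\mu^{-1}$ with the nearest point projection onto the embedded manifold, and multiply by a cutoff. This gives $\tilde c\in C^\infty(\mathbb R^N)$ with $\tilde c(\mu)=c$ and $\nabla\tilde c(\mu)=\Lambda^T\nabla c$ near $K'$. Hence $\Pi(cS)=u_{\tilde c}$. Polynomials approximate $\tilde c$ in $C^3$ on a ball containing $\mu(K')$. So it remains to show that $u_F\in\mathcal N$ for every monomial $F$.

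If $F(\mu)=\mu_{i_1}\cdots\mu_{i_j}$, then (2.1) gives

$$J(S\otimes\mu^*_{i_1}\otimes\cdots\otimes\mu^*_{i_j})=u_F.$$

This proves the first assertion.

To bring the order down to three, assume (V) and put

$$R_F=F^*-F(\mu)-\nabla F(\mu)^T(\mu^*-\mu).$$

We claim that $cR_F\in\mathcal N$ for every $C^\infty$ function $c$ defined near $K'$ and every monomial $F$. This is clear for $F=1$, since $R_1=0$. For monomials $A$ and $F$, formula (2.1) yields

$$\begin{aligned}
&J\big(A^*\otimes(\mu_iF)^*\big)-J\big(A^*\otimes F^*\otimes\mu_i^*\big)\\
&\qquad=A(\mu)\big\{(\mu_iF)^*-\mu_iF(\mu)-\mu_i(F^*-F(\mu))-F(\mu)(\mu_i^*-\mu_i)\big\}\\
&\qquad=A(\mu)\{R_{\mu_iF}-\mu_iR_F\}.
\end{aligned}$$

The last factor has finite $\|\cdot\|_2$ norm, and polynomials in $\mu$ approximate $c$ in $C^2(K')$. Therefore $c\{R_{\mu_iF}-\mu_iR_F\}\in\mathcal N$ for all $c$. The claim follows by induction on the degree, applying the induction hypothesis to $c\mu_i$. Finally,

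$$u_F=J(S\otimes F^*)-\bar SR_F\in\mathcal N. \qquad\square$$

PROOF OF THEOREMS 2.1 AND 2.2. Put $W=B(x_1)B(x_2)$ and $w(\theta)=E_\theta W$. The vector function $u=\theta\,JW+w\varphi$ satisfies $\|u\|_4<\infty$ and

$$E_\theta Du=w\,\mathrm{Id}-w\,\mathrm{Id}=0.$$

Apply Lemma 3.2 to each coordinate. We obtain a vector kernel $T$ of order $m\ge2$, with $m=3$ under (V), such that $R=u-JT$ has $\|R\|_2\le\delta$.

We next remove this error exactly. Define

$$b(\theta)=E_\theta R,\qquad \Delta=R+(D\varphi+\mathrm{Id})^Tb.$$

Then $E_\theta\Delta=b$ and $\|\Delta\|_2\le C\delta$, where $C$ does not depend on $T$ or $\delta$. Fix a $C^\infty$ function $\chi$ supported in the interior of $K'$ and equal to one on an open set $U\supset K$. Set

$$q(t,x_1,\ldots,x_m)=\tfrac12W|t|^2-t^TT+\chi(t)\,\Delta(t,x_1)^T\varphi(t,x_2).$$

The Hessian of the last term has norm at most $C\delta B(x_1)B(x_2)=C\delta W$. Since $W\ge1$, we have $\nabla^2q\ge\frac12\mathrm{Id}$ everywhere when $\delta$ is small. The first two derivatives of $q$ are bounded by $C\prod_iB(x_i)$ for bounded $t$. So (I) holds, and $G_\theta$ is continuously differentiable with derivative at least $\frac12\mathrm{Id}$.

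For $\theta\in U$,

$$g(\theta,\cdot)=(W\theta-T)+D\Delta(\theta,x_1)^T\varphi(\theta,x_2)+D\varphi(\theta,x_2)^T\Delta(\theta,x_1).$$

Recall that $E_\theta\varphi=0$ and $E_\theta D\varphi=-\mathrm{Id}$. The images of the three terms under $J_\theta$ are, respectively,

$$R-w\varphi,\qquad (E_\theta D\Delta)^T\varphi,\qquad -\Delta+(D\varphi+\mathrm{Id})^Tb=-R.$$

Thus $J_\theta g(\theta,\cdot)=-\{w\,\mathrm{Id}-(E_\theta D\Delta)^T\}\varphi$. Taking expectations gives $G_\theta(\theta)=0$, so the contrast is regular on $U$. By (3.1), the matrix in braces is $H_\theta$. Hence the influence function is $\varphi$. □

Theorem 2.3 requires two more lemmas.

LEMMA 3.3. *Let $\hat f$ be a characteristic function vanishing on no interval. Let $v:\mathbb R\to\mathbb C$ be continuous, with $v(0)=0$ and*

$$\sum_{i=1}^3v(\alpha_i)\prod_{j\ne i}\hat f(\alpha_j)=0\quad\text{whenever }\alpha_1+\alpha_2+\alpha_3=0. \tag{3.3}$$

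*Then $v(s)=cs\hat f(s)$ for a constant $c$.*

PROOF. The set $\Omega=\{\hat f\ne0\}$ is symmetric, dense, and contains an interval $(-\delta,\delta)$. Put $v_0=v/\hat f$ on $\Omega$. By (3.3), $v_0$ is odd, and $v_0(s+t)=v_0(s)+v_0(t)$ whenever $s,t,s+t\in\Omega$. By continuity, $v_0(s)=cs$ on $(-\delta,\delta)$. Consequently $v_0(s)-cs$ has the same value at any two points of $\Omega$ less than $\delta$ apart. As $\Omega$ is dense, this value is always zero. Continuity extends the identity to $\mathbb R$. □

LEMMA 3.4. *Let $1<\beta<\gamma<2$ and $\lambda(y)=(1+y^2)^{-\beta/2}$. If $\zeta$ has a density bounded by $A|x|^{-\gamma}$, then*

$$|E\lambda(y+\zeta)/\lambda(y)-1|\le CA(1+|y|)^{\beta-\gamma},$$

*where $C$ depends only on $\beta$ and $\gamma$.*

PROOF. Put $L=(1+|y|)/2$, so that $\lambda(y)\asymp L^{-\beta}$. For $|x|\le L$ we have $|\lambda(y+x)-\lambda(y)|\le CL^{-\beta-1}|x|$. This range contributes at most $CAL^{1-\beta-\gamma}$ to $E|\lambda(y+\zeta)-\lambda(y)|$. The range $|x|>L$ contributes at most $AL^{-\gamma}\int\lambda+CA\lambda(y)L^{1-\gamma}$. Divide by $\lambda(y)$. □

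PROOF OF THEOREM 2.3. All our contrasts are equivariant, so we may take $\theta=0$. The score is $z\psi(e)$. Write $\mathbf e=(e_1,e_2,e_3)^T$.

We begin with a construction common to both parts. Let $\kappa$ be bounded and nondecreasing, with primitive $\Gamma$. For $\alpha\in\mathbb R^3\setminus\{0\}$ and $b\in\mathbb R$, put $\bar\alpha=\sum_i\alpha_i$, $\bar\kappa=E\kappa(\alpha^T\mathbf e+b)$, and

$$h_i(y)=E[\kappa(\alpha^T\mathbf e+b)\mid e_i=y]-\bar\kappa,$$

$$\pi_{\alpha,b}=\bar\alpha\sum_ih_i,\qquad a_{\alpha,b}=\sum_i(\bar\alpha-\alpha_i)h_i.$$

Given $\eta>0$, choose finitely many disjoint Borel cells $A_l$ of diameter at most $\eta$, with $P(z\in A_l)>0$. Choose them so that their union $A$ covers $\{|z|\le1/\eta\}$ up to a null set. Let $\bar z$ be the conditional mean of the covariate in the cell containing $z$, and let

$$k(z_1,z_2,z_3)=\sum_lP(z\in A_l)^{-2}\,1\{z_1,z_2,z_3\in A_l\}.$$

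The function

$$k(z_1,z_2,z_3)\{\Gamma(\alpha^Tr+b)-\bar\kappa(\alpha^Tr+b)\} \tag{3.4}$$

is convex in $t$, with a bounded subgradient. At $t=0$ this subgradient has mean zero. Its conditional mean given $X_i$ is $-1_A(z_i)\{\alpha_iz_i+(\bar\alpha-\alpha_i)\bar z_i\}h_i(e_i)$. Therefore

$$Jg=1_A(z)\{-z\pi(e)+(z-\bar z)a(e)\}, \tag{3.5}$$

with $\pi=\pi_{\alpha,b}$ and $a=a_{\alpha,b}$. The same formula holds for a finite nonnegative combination of contrasts (3.4), with the corresponding combinations $\pi$ and $a$. These two functions are bounded, have mean zero, and do not depend on $\eta$.

(i) Take $\kappa=1_{(0,\infty)}$, so that the combinations have the form (2.2). We claim that $\psi$ lies in the $L^2(f)$-closure of the convex cone generated by the $\pi_{\alpha,b}$. Otherwise there is $h\in L^2(f)$ with $Eh(e)=0$, $Eh(e)\psi(e)<0$, and

$$0\le Eh(e)\pi_{\alpha,b}(e)=\bar\alpha\,E\Big[1\{\alpha^T\mathbf e+b>0\}\sum_ih(e_i)\Big]\quad\text{for all }\alpha\ne0,\ b. \tag{3.6}$$

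The last expectation is continuous in $\alpha\ne0$, because $\alpha^T\mathbf e$ has no atoms. Letting $\bar\alpha$ approach zero from either side shows that it vanishes when $\bar\alpha=0$.

This holds for all $b$, so $E[e^{i\alpha^T\mathbf e}\sum_jh(e_j)]=0$ when $\bar\alpha=0$. That is (3.3) with $v=\widehat{hf}$. Since $\widehat{\psi f}(s)=is\hat f(s)$, Lemma 3.3 gives $h=c\psi$, with $c$ real. For $\alpha=(1,0,0)^T$, inequality (3.6) reads $cf(-b)\ge0$ for all $b$. So $c\ge0$, which contradicts $Eh\psi<0$. The claim is proved.

Choose $\pi$ in the cone close to $\psi$, and then choose $\eta$ small. By (3.5), $Jg$ is as close as we wish to $-z\psi(e)$ in $L^2$. Each $\alpha^T\mathbf e$ has a bounded continuous density, so $G_0$ is continuously differentiable, with symmetric derivative. By (3.1), $H_0$ is close to $i_f\Sigma$, and hence is positive definite. It follows that $V_0$ is close to $(i_f\Sigma)^{-1}$.

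(ii) Decrease $\gamma$ so that $\gamma<2$, and fix $\beta\in(1,\gamma)$. With $\lambda$ as in Lemma 3.4, take $\kappa(y)=\int_0^y\lambda$. We use only vectors $\alpha$ with three nonzero coordinates.

*Step 1: a monotone remainder.* We show that some nonnegative combination $\pi$ of the $\pi_{\alpha,b}$ satisfies

$$\psi'-\pi'\ge c_0\lambda\quad\text{on }\mathbb R,\qquad c_0>0. \tag{3.7}$$

By (VII), $\zeta_i=\sum_{j\ne i}\alpha_je_j$ has a density bounded by $C|\alpha|^{\gamma-1}|x|^{-\gamma}$. Lemma 3.4 gives

$$h_i'(y)=\alpha_iE\lambda(\alpha_iy+b+\zeta_i)=\alpha_i\lambda(\alpha_iy+b)\big\{1+O\big(|\alpha|^{\gamma-1}(1+|\alpha_iy+b|)^{\beta-\gamma}\big)\big\}. \tag{3.8}$$

Hence $\omega_{\alpha,b}=\sum_ih_i'/\lambda$ extends continuously to the one point compactification $\overline{\mathbb R}$, with value $\sum_i\alpha_i|\alpha_i|^{-\beta}$ at infinity. It is pointwise continuous in $\alpha$, and bounded locally uniformly in $\alpha$. Also $\pi_{\alpha,b}'/\lambda=\bar\alpha\,\omega_{\alpha,b}$.

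Integration by parts gives $\int\psi'f=i_f>0$. The boundary terms vanish along suitable sequences because $\psi f$ is integrable. Take a continuous compactly supported function $0\le\chi\le1$, equal to one on a long interval, and put

$$v=\{\chi(\psi')^+-(\psi')^-\}/\lambda.$$

Then $v\in C(\overline{\mathbb R})$ by (VII), $v\le\psi'/\lambda$ on $\mathbb R$, and $\int v\lambda f>0$. By compactness, (3.7) follows if some $\pi$ has $\pi'/\lambda<v$ throughout $\overline{\mathbb R}$.

Suppose there is none. Separate the cone of functions $\pi'/\lambda$ from the open convex set $\{\omega\in C(\overline{\mathbb R}):\omega<v\}$. This produces a nonzero finite measure $\nu\ge0$ on $\overline{\mathbb R}$ such that

$$\int v\,d\nu\le0,\qquad \bar\alpha\int\omega_{\alpha,b}\,d\nu\ge0\quad\text{for all }\alpha,b.$$

As in part (i), $\int\omega_{\alpha,b}\,d\nu=0$ when $\bar\alpha=0$.

Define $d\nu_0=d\nu/\lambda$ on $\mathbb R$, and $L(R)=\int\lambda(y/R)\,\nu_0(dy)$. This is finite for each $R>0$. Take $\alpha=(2,-1,-1)^T/R$ and $b=0$. For large $R$, (3.8) gives

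$$(1-CR^{1-\gamma})L(R)+(1-2^{-\beta})R^\beta\nu\{\infty\}\le(1+CR^{1-\gamma})L(R/2).$$

Iterating along $R=2^j$ shows that $L(2^j)$ is bounded. By monotone convergence $\nu_0$ is finite. The same inequality then shows that $\nu\{\infty\}=0$.

For $\bar\alpha=0$ we now have

$$\sum_i\alpha_i\int E\lambda(\alpha_iy+\zeta_i+b)\,\nu_0(dy)=0\quad\text{for all }b.$$

Take the Fourier transform in $b$ at frequency one. The transform of $\lambda$ is positive, because $\lambda$ is a mixture of the functions $e^{-sy^2}$, $s>0$. We obtain (3.3) for the function $s\mapsto s\hat\nu_0(s)$, first for nonzero coordinates and then, by continuity, in general. By Lemma 3.3, $\nu_0$ has density $cf$ with $c>0$. But then $\int v\,d\nu=c\int v\lambda f>0$, a contradiction. This proves (3.7).

*Step 2: exact cancellation.* Let $q_1$ be the combination of contrasts (3.4) corresponding to this $\pi$. For small $\eta$ the cells carry the whole design, and we restrict the sample space to $z\in A$. Let $\Phi$ be a primitive of $\psi-\pi$, and put

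$$\sigma=\frac{\kappa-E\kappa(e)}{E\lambda(e)},\qquad \Delta=z-\bar z,\qquad \Xi=E\Delta\Delta^T=Ez\Delta^T.$$

Then $E\sigma(e)=0$ and $E\sigma'(e)=1$. Define

$$\begin{aligned}
q=q_1+\tfrac12\{\Phi(r_1)+\Phi(r_2)\}&+\Delta_1^T\Sigma^{-1}z_2\;a(r_1)\sigma(r_2)\\
&-\tfrac12\{Ea'(e)\}\,z_1^T\Sigma^{-1}\Xi\Sigma^{-1}z_2\;\sigma(r_1)\sigma(r_2).
\end{aligned}$$

The functions $a$ and $\sigma$ are bounded. By (3.8) and the inequality $|\lambda'|\le\beta\lambda$, their first two derivatives are bounded by $C\lambda$. The coefficients of the last two terms are $O(\eta)$. So the Hessian of those terms in $(r_1,r_2)$ is at least $-C\eta\,\mathrm{diag}(\lambda(r_1),\lambda(r_2))$. By (3.7), $q$ is convex in $t$ once $\eta$ is small.

The images under $J$ of the gradients of the four terms at $t=0$ are

$$-z\pi(e)+\Delta a(e),\qquad -z\{\psi(e)-\pi(e)\},$$

$$-\Delta a(e)-\{Ea'(e)\}\,\Xi\Sigma^{-1}z\,\sigma(e),\qquad \{Ea'(e)\}\,\Xi\Sigma^{-1}z\,\sigma(e).$$

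Their sum is $-z\psi(e)$. The Hessian of $q$ is bounded and continuous, and its gradient at $t=0$ is square integrable. Thus (I) holds and $G_0$ is continuously differentiable. By (3.1), $H_0=i_f\Sigma$. The contrast is regular and efficient. □

PROOF OF THEOREM 2.4. (i) Write $f=f_s$. Then $\psi(y)=y/s^2+\sin y/(2+\cos y)$ and $\hat f>0$. The tails are Gaussian, so (III)–(VI) hold. Also $i_f$ is bounded away from zero for large $s$.

Put $\delta=s^{-1/2}$ and $\eta=2\pi-\delta$. We have

$$\frac{f(y\mp\eta)}{f(y)}=\exp\Big(\pm\frac{y\eta}{s^2}-\frac{\eta^2}{2s^2}\Big)\frac{2+\cos(y\pm\delta)}{2+\cos y}=1\mp\delta\psi(y)+R_\pm(y).$$

Here $\|R_\pm\|_{L^2(f)}\le C/s$, because $f$ is at most three times the $N(0,s^2)$ density. By Lemma 3.1, for any regular contrast,

$$E_\eta\varphi_0=-\delta+O(V_0^{1/2}/s),\qquad E_0\varphi_\eta=\delta+O(V_\eta^{1/2}/s), \tag{3.9}$$

with absolute implied constants.

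We may assume that the order is exactly two. Convexity gives $g(0,x_1,x_2)\le g(\eta,x_1,x_2)$. Integrate with $X_1\sim P_0$ and $X_2\sim P_\eta$ independent. This is legitimate because the likelihood ratios are square integrable. On the left integrate first over $X_1$, and on the right first over $X_2$. By symmetry of the kernel,

$$-\tfrac12H_0E_\eta\varphi_0\le-\tfrac12H_\eta E_0\varphi_\eta.$$

Hence $E_\eta\varphi_0\ge0$ or $E_0\varphi_\eta\le0$. In either case (3.9) gives $\max(V_0,V_\eta)\ge s/C$.

(ii) Put $u(\theta)=\arctan((\theta-\frac14)^2)$ and $v(\theta)=\sin\pi\theta$. Give the first three points the probabilities

$$\frac14+\frac{u(\theta)}{20},\qquad\frac14+\frac{v(\theta)}{20},\qquad\frac14+\frac{v(\theta)\arctan\theta}{20},$$

and give the remaining mass, which is positive, to the fourth.

When $v(\theta)\ne0$, the second and third probabilities determine $\theta$. On the integers, $u$ is injective. Where $v'=0$, the third probability has nonzero derivative. So (III) and (IV) hold, and the information is positive.

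For integers $j$, the law $P_j$ is an affine function of $u(j)$. Therefore $G_j(\frac12)=F(u(j))$ for a single polynomial $F$ of degree at most $m$. By (II) and monotonicity, $G_j(\frac12)$ is positive for $-k\le j\le0$ and negative for $1\le j\le k$. Since

$$u(0)<u(1)<u(-1)<u(2)<\cdots<u(k)<u(-k),$$

$F$ changes sign at least $2k$ times. Thus $m\ge2k$.

(iii) Let $\phi$ be the convolution of the Cauchy density with a Schwartz density whose Fourier transform is supported in $[-1,1]$. Then $\phi(y)\asymp(1+y^2)^{-1}$, and $\phi'=h*\phi$ for a Schwartz function $h$. Since $|h|*\phi\le C\phi$, we have $|\phi^{(j)}|\le C^j\phi$ for all $j$. For large $N$ take

$$f(y)=\phi(y)(1+\tfrac12\cos Ny).$$

This is a density, and $i_f\asymp N^2$. The function $\psi_0=-\phi'/\phi$ is bounded, and does not depend on $N$.

Take a regular equivariant contrast of order $m$, and let $\theta=0$. Fix a line $\{x_i=v_i+y,\ i\le m:\ y\in\mathbb R\}$. Along it, $-g(0,\cdot)$ is a nondecreasing function $\kappa(y)$, and the joint density is $\Phi(y)P(y)$, where

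$$\Phi(y)=\prod_i\phi(v_i+y),\qquad P(y)=\prod_i\{1+\tfrac12\cos N(v_i+y)\}=\sum_{|k|\le m}c_ke^{ikNy}.$$

We have $2^{-m}\le P\le2^m$, so $c_0\ge2^{-m}$ and $|c_k|\le2^m$. Also $|\Phi^{(j)}|\le(Cm)^j\Phi$. For $k\ne0$ and $N>2Cm$, repeated integration by parts gives

$$\Big|\int_y^\infty\Phi'(x)e^{ikNx}\,dx\Big|\le\sum_{j\ge1}(Cm/N)^j\,\Phi(y).$$

Thus, for large $N$ and uniformly over lines,

$$A(y):=-\int_y^\infty\Phi'P=\Phi(y)\{c_0+O(N^{-1})\}\ge c\,\Phi(y)P(y),$$

where $c>0$ depends only on $m$.

On almost every line $\kappa\Phi$ is integrable, which permits the integrations by parts in

$$-\int\kappa\,\Phi'P\,dy=\int A\,d\kappa\ \ge\ c\int\Phi P\,d\kappa=-c\int\kappa\,(\Phi P)'\,dy.$$

Integrating over all lines gives

$$-E\Big[g(0,\cdot)\sum_i\psi_0(X_i)\Big]\ge-c\,E\Big[g(0,\cdot)\sum_i\psi(X_i)\Big].$$

By (3.1) this says that $E\varphi_0\psi_0\ge c$. So $V_0\ge c^2/\sup\psi_0^2$, and the efficiency is $O(N^{-2})$. □

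PROOF OF COROLLARY 2.1. For centred independent identically distributed vectors with covariance $V$ and sample means $\bar S_k$, the variable $n^{1/2}\sup_{k\ge n}|\bar S_k|$ converges in law to $\sup_{0\le t\le1}|V^{1/2}W(t)|$; see [7]. By (3.2), the same limit holds for $n^{1/2}\sup_{k\ge n}|\theta_k-\theta|$, with $V=V_\theta$. Now use

$$\{\tau_\epsilon\ge n\}=\Big\{\sup_{k\ge n}|\theta_k-\theta|>\epsilon\Big\},\qquad n=\lceil y/\epsilon^2\rceil.$$

Since $V_\theta\ge I(\theta)^{-1}$, the process $V_\theta^{1/2}W$ has the law of $I(\theta)^{-1/2}W$ plus an independent process. By Anderson's inequality [1], adding an independent process cannot increase the probability that a centred Gaussian process lies in a closed symmetric convex set. Applied to balls in the supremum norm, this gives the stochastic comparison. □
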